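\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\e}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{A Single Bit Can Break Convexity: On the Local Shape of Maximal-Error Capacity Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that adding one bit of communication, over all time, to a memoryless
network with two transmitters can make its maximal-error capacity region
non-convex. We then characterize, locally and up to arbitrarily small error, the
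shapes that the maximal-error regions with $0,1,\dots,k$ added bits can jointly
take. Viewed in a suitably placed and scaled cube, they can be any down-closed
sets in which every mixture of an $a$-bit point and a $b$-bit point is an
$(a+b)$-bit point.
\end{abstract}

\section{Introduction}

The \emph{1-bit channel} of Langberg and Effros \cite{LE16} is a link that
delivers one bit in total, however long the network is operated. They prove that
such a link can enlarge a maximal-error capacity region. Their example attaches a
cooperation facilitator (CF), a node that hears both transmitters, to the multiple
access channel (MAC) of Dueck \cite{Dueck78}.

Later work asks when a few bits help, and by how much. Noorzad, Langberg and Effros
\cite{NLE19} show that six bits from a CF that knows both messages raise the
maximal-error sum-capacity of Dueck's MAC. They also show that a sublinear number
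of bits never raises the average-error sum-capacity of a discrete two-user MAC.
Kosut, Effros and Langberg \cite{KEL21} find a second-order gain from one bit under
average error. Kosut and Kliewer \cite{KK} place links of bounded size in a
hierarchy of edge removal properties.

Here we ask about the \emph{shape} of the enlarged region. The capacity region of a
memoryless network is convex because codes can be time shared. The same argument
covers cooperation at a positive rate, and it gives the concavity of the
sum-capacity noted in \cite{NLE19}. A single bit, however, cannot be divided
between two codes that both need it. This does not settle the matter, since a
better code might use one bit for both purposes. In the scheme of \cite{LE16}, for
instance, one bit to the encoder serves arbitrarily many channel uses at once.
\emph{Is the capacity region still convex? If it is not, what remains of
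convexity?}

We answer both questions for maximal error. Let $\cC_b$ be the region with $b$
added bits. Time sharing still gives
\begin{equation}\label{eq:law}
\lambda\,\cC_a+(1-\lambda)\,\cC_b\subseteq\cC_{a+b},\qquad 0\le\lambda\le1 .
\end{equation}
Theorem~\ref{the:main} says that locally nothing more is true. For any number
$m\ge2$ of sources, take any finite sequence of nonempty compact down-closed
subsets of the unit cube that obeys \eqref{eq:law}. Up to arbitrarily small error,
it is what one sees of $\cC_0,\cC_1,\dots$ in some cube of rate vectors, for some
network. A deterministic MAC whose CF sends its bits to one transmitter suffices.
In particular, the region with a single bit can locally resemble any down-closed
set. Moreover, $mk$ bits always suffice to time share among $k$-bit codes, and
$mk-1$ bits may not.

The cube in this result is small compared with the rates at which it is placed.
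Theorem~\ref{the:guests} complements it with an exact statement about zero versus
positive rates. In an explicit network, while two transmitters run at full rate,
$b$ bits can give positive rates to any $2^b-1$ of the other sources, and never to
$2^b$ of them. With one bit, each of these sources can communicate alone, but no
two can communicate together at any positive rates.

Non-convex capacity regions are known for MACs without a common clock
\cite{Pol83,HH85} and for MACs with a constrained jammer \cite{GH95,Zhang21}. Our
networks are synchronous and have neither a jammer nor noise. Without the added
bits their regions are convex.

Our constructions use two earlier ideas. From \cite{Dueck78} we take erasures that
are triggered jointly by two inputs, so that large codebooks cannot avoid them.
From \cite{LE16} we take a CF that learns codewords in advance and then selects one
of a few encodings. The main work here is the converse, which has to limit codes
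that do use the added bits. The converse needed in \cite{LE16} concerns only the
network without them.

\section{Model}
\label{sec:model}

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\one$ is the all-ones vector.
Inequalities between vectors are coordinatewise. A set $S$ of nonnegative vectors
is \emph{down-closed} if $0\le x\le y\in S$ implies $x\in S$. Distances between
real vectors are taken in the maximum norm, and distances between sets are the
corresponding Hausdorff distances.

\subsection{Networks}

We use the model of \cite{LE16}. In a memoryless network $\cN$, every node supplies
an input and obtains an output in each time step, according to a fixed transition
law on finite alphabets. There are $m$ source nodes. Each holds one message, which
is demanded by some other nodes. We fix an ordered pair of nodes and write
$\cN^{(b)}$ for $\cN$ together with $b$ 1-bit channels from the first node of the
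pair to the second. Each of these channels delivers one bit at its
\emph{activation time} and is idle otherwise.

A \emph{facilitated MAC} consists of a deterministic MAC, a CF, and a noiseless
link of finite capacity from each transmitter to the CF. Its 1-bit channels go from
the CF to transmitter~1. The transmitters observe nothing else, and the receiver
observes only the MAC output and demands all messages. For two transmitters this is
the topology of \cite{LE16} with the channels from the CF to the receiver removed.

\subsection{Codes}

A code of blocklength $n$ and rate $R=(R_1,\dots,R_m)$ has message sets $\cM_i$ of
size $\lfloor2^{nR_i}\rfloor$. It fixes an activation time for each 1-bit channel,
independently of the messages. Each input of a node is a deterministic function of
its message and its earlier outputs. Each decoder is a function of the message and
outputs of its node. The \emph{maximal error} is the largest probability, over all
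message vectors, that some demanded message is decoded incorrectly.

\subsection{Capacities}

\begin{definition}[Capacity region]
The region $\cC_b$ is the closure of the set of rates $R$ such that, for every
$\e>0$ and all large $n$, the network $\cN^{(b)}$ has a code of blocklength $n$,
rate $R$ and maximal error at most $\e$.
\end{definition}

These regions are down-closed and grow with $b$. They satisfy \eqref{eq:law},
because we may run an $a$-bit code for $\lfloor\lambda n\rfloor$ steps and then a
$b$-bit code, on the other 1-bit channels, for the remaining steps.

\begin{definition}[Local shape]
A \emph{window} is a pair $(\rho,P)$ with $\rho\in\cC_0$ and $P>0$. The
\emph{view} of $\cC_b$ in this window is
\[
T_b=\{x\in[0,1]^m:\rho+Px\in\cC_b\}.
\]
A sequence $S_0,\dots,S_k$ of nonempty compact subsets of $[0,1]^m$ is a
\emph{local shape} if, for every $\e>0$, there are a network with $m$ sources and a
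window such that $T_b$ is within distance $\e$ of $S_b$ for all $0\le b\le k$.
\end{definition}

\subsection{Remarks}

The same network and the same window must serve for all $b$.

In a facilitated MAC, a code with maximal error below $1$ makes no errors. We call
the string $o\in\{0,1\}^b$ sent by the CF the \emph{option}. The MAC codeword of
transmitter~1 is a function of its message and the option. Every other codeword is
a function of one message. Our converses use nothing more. They therefore hold for
all activation times, and even if the option is an arbitrary function of all the
messages.

\section{Main result}
\label{sec:main}

The local shapes are described completely by the following theorem.

\begin{theorem}\label{the:main}
Let $m\ge2$ and $k\ge1$. A sequence $S_0,\dots,S_k$ of nonempty compact subsets of
$[0,1]^m$ is a local shape if and only if each $S_b$ is down-closed and
\begin{equation}\label{eq:S}
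\lambda S_a+(1-\lambda)S_b\subseteq S_{a+b}
\end{equation}
whenever $a+b\le k$ and $0\le\lambda\le1$. The approximating networks can always be
taken to be facilitated MACs with $m$ transmitters.
\end{theorem}

\begin{cor}\label{cor:main}
Let $m\ge2$ and $k\ge1$.
\begin{enumerate}
\item Every nonempty compact down-closed $S\subseteq[0,1]^m$ is a limit of views
$T_k$ of facilitated MACs.
\item Every network with $m$ sources satisfies $\conv\cC_k\subseteq\cC_{mk}$.
\item Some facilitated MAC with $m$ transmitters satisfies
$\conv\cC_k\not\subseteq\cC_{mk-1}$. Its region $\cC_k$ is not convex.
\end{enumerate}
\end{cor}

The case $m=2$, $k=1$ of part~3 gives a memoryless network with two transmitters
whose maximal-error region becomes non-convex when one bit is added.

Our second result concerns an explicit facilitated MAC $\cN_d$, for $d\ge1$.
Transmitter~1 has no message and sends $a\in\{0,1\}^d$. Two \emph{incumbents} send
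$u,v\in\{0,1\}^d$. Each of $d$ \emph{guests} sends an 8-bit symbol. The receiver
obtains $u$ and $v$. It obtains the symbol of guest $i$ if $u_i\oplus v_i=a_i$, and
an erasure in its place otherwise. The links to the CF have capacity $d$.

\begin{theorem}\label{the:guests}
Let $b\ge0$ and let $G$ be a set of guests of $\cN_d$. The region $\cC_b$ contains
a point at which both incumbents have rate $d$ and all guests in $G$ have positive
rate if and only if $|G|\le2^b-1$. In that case all guests in $G$ can have rate
$1/2$.
\end{theorem}

We record two standard facts. The first is a form of Carath\'eodory's theorem, and
the second is Gilbert's greedy construction.

\begin{claim}\label{cl:car}
If $c$ lies in the convex hull $Q$ of finitely many points of $\mathbb{R}^m$, then
$c\le y$ for some convex combination $y$ of at most $m$ of these points.
\end{claim}

\begin{IEEEproof}
Take the largest $\theta\ge0$ with $y=c+\theta\one\in Q$. Then $y$ lies on a
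supporting hyperplane of $Q$, and it is a convex combination of the given points in
that hyperplane. Apply Carath\'eodory's theorem in dimension $m-1$.
\end{IEEEproof}

\begin{claim}\label{cl:code}
Let $\cE$ be a nonempty family of at most $2^n$ subsets of $[\ell]$, each of size
at least $h$. There are at least $2^{h-n}$ words in $\{0,1\}^\ell$ whose
restrictions to $E$ are distinct for every $E\in\cE$.
\end{claim}

\begin{IEEEproof}
Choose words greedily. Each choice excludes at most $2^n2^{\ell-h}$ words, itself
included.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:main}]
For part~1, the sequence $S_0=\dots=S_{k-1}=\{0\}$, $S_k=S$ satisfies
\eqref{eq:S}. Part~2 follows from Claim~\ref{cl:car} and repeated use of
\eqref{eq:law}.

For part~3 and $0\le b\le mk-1$, let $S_b$ consist of all $x\ge0$ with
$\sum_ix_i\le1$ that have at most $\lfloor b/k\rfloor$ nonzero coordinates. These
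sets satisfy \eqref{eq:S}, and $k\le mk-1$. Apply Theorem~\ref{the:main} with an
accuracy $\e<1/(2m)$. Since $S_k$ contains the unit vectors, $\conv T_k$ contains a
point all of whose coordinates are at least $1/m-\e>\e$. Every point of $T_{mk-1}$
has a coordinate that is at most $\e$. Hence
$\conv\cC_k\not\subseteq\cC_{mk-1}$. As $\cC_k\subseteq\cC_{mk-1}$, the region
$\cC_k$ is not convex.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{the:main}}

Views are down-closed and inherit \eqref{eq:S} from \eqref{eq:law}. Both properties
pass to Hausdorff limits of compact sets, so the conditions are necessary.

Now let $S_0,\dots,S_k$ satisfy the conditions. Taking $\lambda=1$ shows that
$S_0\subseteq\dots\subseteq S_k$. Fix $0<\e<1$. We construct a facilitated MAC and
a window in which each $T_b$ is within $3\e$ of $S_b$.

In outline, the channel has one \emph{mode} for each rate point that we want to
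offer. Transmitters 1 and 2 send long symbols that reach the receiver intact and
jointly determine a \emph{state}. In a mode of \emph{price} $b$, transmitter~1 must
guess $b$ bits of the state. Correct guesses earn a large bonus and wrong guesses
incur a large penalty. The two cancel when a fraction $2^{-b}$ of the guesses is
correct, which $b$ bits from the CF can ensure. Different modes distribute their
penalties over the users in very different proportions. This lets us find states
for which a bonus in one mode cannot repay a penalty in another
(Claim~\ref{cl:states}). Finally, we show that every code with rate in the window
has messages that produce those states at almost all times.

\subsubsection{The channel}

For each $b$ choose a finite subset of $S_b$ within distance $\e$ of $S_b$. List
the chosen points, together with their indices $b$, as $(c_j,b_j)$ for $j\in[r]$.
Thus $c_j\in S_{b_j}$. We call $j$ a mode and $b_j$ its price. Define, in this
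order,
\begin{gather*}
K=2^k,\qquad \eta=\frac{\e}{r\,2^{kK}},\qquad L=2mK,\\
z_{j,i}=\frac{6K}{\eta}L^{2ij}\quad(j\in[r],\ i\in[m]),\qquad
Z=\max_{j,i}z_{j,i},\\
\Gamma=2kK+K+\log r+6,\qquad P=(\Gamma+1)/\e,\\
N=\lceil P(2Z+1)\rceil,\qquad D=6N^2 .
\end{gather*}
Write $z_j=(z_{j,1},\dots,z_{j,m})$. Let $\F$ be the field with $2^D$ elements, and
let $\varphi:\F\to\{0,1\}^k$ return the first $k$ coordinates in a fixed binary
basis. Let $\cV$ be the set of polynomials over $\F$ of degree less than $2K$.

In one channel use, every transmitter $i$ sends a \emph{payload}
$q_i\in\{0,1\}^N$. Transmitter~1 also sends a point $u\in\F$ and a \emph{guess}
$a\in\{0,1\}^k$. Transmitter~2 also sends a polynomial $v\in\cV$ and a mode
$j\in[r]$. The state is $s=\varphi(v(u))$. The guess is \emph{correct} if $a$ and
$s$ agree in their first $b_j$ bits. Put
\begin{align*}
\sigma_j(a,s)&=\begin{cases}1-2^{-b_j}&\text{if the guess is correct,}\\
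-2^{-b_j}&\text{otherwise,}\end{cases}\\
g_j(a,s)&=c_j+\sigma_j(a,s)\,z_j\in\mathbb{R}^m .
\end{align*}
The receiver obtains $u$, $v$, $j$ and, for each $i$, the prefix of $q_i$ of length
\begin{equation}\label{eq:length}
\big\lfloor P\,(Z+g_j(a,s)_i)\big\rfloor\in\{0,\dots,N\}.
\end{equation}
Each link to the CF has capacity $H=2KD(2KD+N)$.

Let $D_1=D$, $D_2=2KD$, and $D_i=0$ for $i>2$. Our window is $(\rho,P)$, where
\[
\rho_i=D_i+PZ-3 .
\]

\subsubsection{The coding scheme}

\begin{claim}\label{cl:inner}
For every mode $j$ we have $\rho+Pc_j\in\cC_{b_j}$.
\end{claim}

\begin{IEEEproof}
Consider $n$ uses of mode $j$ in which at least $2^{-b_j}n$ guesses are correct.
The values of $\sigma_j$ then have a nonnegative sum, so at least
$n(P(Z+c_{j,i})-1)$ payload bits of transmitter $i$ are delivered. Their positions
are seen by the receiver and form one of at most $2^n$ sets. By
Claim~\ref{cl:code}, transmitter $i$ has a payload codebook of size at least
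$2^{n(P(Z+c_{j,i})-2)}$ that is decodable in all these cases.

The message of transmitter $i$ is a word of this codebook, together with an
arbitrary sequence in $\F^n$ if $i=1$, or in $\cV^n$ if $i=2$. In a first phase of
$\lceil2KDn/H\rceil$ steps, these two sequences are sent to the CF. The CF computes
the $n$ states. In one further step it sends their most frequent $b_j$-bit prefix
to transmitter~1. In the last $n$ steps the messages are sent in mode $j$, and
every guess begins with that prefix. At least $2^{-b_j}n$ guesses are correct, so
there is no error.

Measured over the last phase, transmitter $i$ attains the rate
$D_i+P(Z+c_{j,i})-2$, which is at most $2KD+N$. As $n\to\infty$, the earlier steps
reduce this by at most $(2KD+N)\,2KD/H=1$. Other large blocklengths are handled by
padding.
\end{IEEEproof}

Some mode has price $0$, so $\rho\in\cC_0$ and $(\rho,P)$ is indeed a window.
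Claim~\ref{cl:inner} also shows that every point of $S_b$ is within $\e$ of $T_b$.
It remains to show that every point of $T_b$ is within $3\e$ of $S_b$. Fix
$0\le b\le k$.

\subsubsection{Choosing the states}

\begin{claim}\label{cl:states}
The following holds for all large $n$. Given modes $(j_t)_{t\in[n]}$, and guesses
$(a_{o,t})_{t\in[n]}$ for each $o\in\{0,1\}^b$, there are states $(s_t)_{t\in[n]}$
for which the vectors
\[
\pi_o=\frac1n\sum_{t=1}^ng_{j_t}(a_{o,t},s_t)
\]
have one of the following properties.
\begin{enumerate}
\item[(i)] For some $y\in S_b$, all $o$ satisfy $\pi_o\le y+2\e\one$.
\item[(ii)] Every $\pi_o$ has a coordinate that is at most $-1$.
\end{enumerate}
\end{claim}

\begin{IEEEproof}
Let $n\ge(r2^{kK}K+m)Z/\e$. Put two times in the same \emph{class} if they have the
same mode and, for every option, the same guess. There are at most $2^{kK}$ classes
per mode. To \emph{cycle} on a subset of a class is to assign the $K$ states to its
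times in cyclic order. Over a full cycle the values of $\sigma_j$ sum to zero for
every option. Write $\bar c=\frac1n\sum_tc_{j_t}$. If we cycle on one subset of each
class, these times contribute at most $r2^{kK}KZ/n$ in absolute value to each
coordinate of $\pi_o-\bar c$.

Call a mode \emph{heavy} if it occurs at least $\e n/r$ times. There is a heavy
mode, and the other modes occupy at most $\e n$ times in total. So
$\bar c\le c+\e\one$, where $c$ is the average of $c_{j_t}$ over the times with a
heavy mode. By Claim~\ref{cl:car}, there are heavy modes $j(1)<\dots<j(d)$ with
$d\le m$, and a convex combination $y$ of $c_{j(1)},\dots,c_{j(d)}$, such that
\[
\bar c\le y+\e\one .
\]
Let $b^*=b_{j(1)}+\dots+b_{j(d)}$.

Suppose first that $b^*\le b$. Repeated use of \eqref{eq:S} gives
$y\in S_{b^*}\subseteq S_b$. Cycling on every class then gives (i).

Suppose now that $b^*>b$. For each $l\in[d]$ choose a class $E_l$ of mode $j(l)$
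with $|E_l|\ge\eta n$. Each option makes a constant guess on each $E_l$. Keeping
the first $b_{j(l)}$ bits of that guess, for $l=1,\dots,d$, assigns to the option a
string of $b^*$ bits. There are only $2^b$ options, so some string is missed. Hence
there are states $s^1,\dots,s^d$ such that every option $o$ has an index
$i(o)\in[d]$ for which its guess on $E_{i(o)}$ is wrong in state $s^{i(o)}$. For a
wrong guess, $\sigma_j\le-1/K$.

Define weights in $(0,1]$ by $\omega_1=1$ and
\[
\omega_{l+1}=\omega_l\,L^{-(2l+1)(j(l+1)-j(l))}.
\]
Assign the state $s^l$ to $\lfloor\omega_l\eta n\rfloor$ times of $E_l$, and cycle
on what remains of every class. For each coordinate $i$,
\[
\frac{\omega_{l+1}\,z_{j(l+1),i}}{\omega_l\,z_{j(l),i}}
=L^{(2i-2l-1)(j(l+1)-j(l))}.
\]
This ratio is at least $L$ when $l<i$, and at most $1/L$ when $l\ge i$. So for
$i\in[d]$, the term $l=i$ of the sequence $(\omega_lz_{j(l),i})_{l\in[d]}$ exceeds
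every other term by a factor of at least $L$. In particular it is no smaller than
the first term, which is at least $6K/\eta$.

Take any option $o$ and let $i=i(o)$. We have $\bar c_i\le1$ and $|\sigma_j|\le1$.
By the choice of $n$, the errors from cycling and rounding total at most $\e$.
Therefore
\begin{align*}
\pi_{o,i}&\le1+\e+\eta\,\omega_iz_{j(i),i}\Big(-\frac1K+\frac mL\Big)\\
&\le1+\e-\frac{6K}{2K}\le-1 .
\end{align*}
This is (ii).
\end{IEEEproof}

\subsubsection{Forcing the states}

Transmitter~1 may send a different point under each option. We therefore need one
polynomial to produce a prescribed state at up to $K$ points. Put
$\beta=2^{-D/3}$ and $p=2^{-kK}$.

\begin{claim}\label{cl:poly}
Let $\cV'\subseteq\cV$ satisfy $|\cV'|\ge\beta|\cV|$, and let $s$ be a state. There
is a set $X\subseteq\F$ with $|X|\le2^{2D/3}$ that has the following property. For
every $U\subseteq\F\setminus X$ with $|U|\le K$, at least a fraction $p/2$ of the
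polynomials $v\in\cV'$ satisfy $\varphi(v(u))=s$ for all $u\in U$.
\end{claim}

\begin{IEEEproof}
We use the second moment method for pairwise independent variables, as in
\cite{CG89}. Call a set of at most $K$ points \emph{bad} if the fraction in
question is below $p/2$. The empty set is not bad. Let $U_1,\dots,U_f$ be a maximal
family of disjoint bad sets, and let $X$ be their union. Every bad set meets $X$,
so we only need to bound $|X|$.

Let $v$ be uniform on $\cV$. Its values at any $2K$ distinct points are independent
and uniform. Hence the events $I_l=\{\varphi(v(u))=s\ \text{for all }u\in U_l\}$
are pairwise independent, with probabilities $p_l=2^{-k|U_l|}\ge p$. The variable
$Y=\sum_l(1_{I_l}/p_l-1)$ thus satisfies $\mathbb{E}Y^2\le f/p$. Since each $U_l$
is bad, $\mathbb{E}[Y\mid v\in\cV']\le-f/2$, and so $\mathbb{E}Y^2\ge\beta f^2/4$.
It follows that $f\le4/(\beta p)$. As $D/3\ge\Gamma\ge2+k+kK$,
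\[
|X|\le Kf\le2^{D/3+2+k+kK}\le2^{2D/3}.
\]
\end{IEEEproof}

Let $x\in T_b$. For all large $n$ there is an error-free $b$-bit code with
\begin{equation}\label{eq:size}
\log|\cM_i|\ge n\big(D_i+P(Z+x_i)-4\big),\qquad i\in[m].
\end{equation}
Fix such a code, with $n\ge k$ large enough for Claim~\ref{cl:states}. Write
$u_{o,t}(w)$ for the point that transmitter~1 sends at time $t$ under message $w$
and option $o$.

Choose $A_0\subseteq\cM_1$ with $|A_0|\ge2^{-kKn}|\cM_1|$ whose messages share the
guesses $a_{o,t}$ for all $o$ and $t$. Choose $B_0\subseteq\cM_2$ with
$|B_0|\ge r^{-n}|\cM_2|$ whose messages share the modes $j_t$. Let $s_t$ and
$\pi_o$ be given by Claim~\ref{cl:states}.

We now shrink these sets, one time step after another. The bookkeeping is a density
increment argument of the kind used by Raz and McKenzie \cite{RM99}. Given
$A_{t-1}$ and $B_{t-1}$, call $v\in\cV$ \emph{popular} if at least
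$|B_{t-1}|/(2|\cV|)$ messages of $B_{t-1}$ send $v$ at time $t$. At least half of
$B_{t-1}$ sends a popular polynomial. There are two cases.

\emph{Fewer than $\beta|\cV|$ polynomials are popular.} We call $t$ \emph{sparse}.
Choose a polynomial $v_t$ that is sent by at least $|B_{t-1}|/(2\beta|\cV|)$
messages of $B_{t-1}$, and put $A_t=A_{t-1}$.

\emph{At least $\beta|\cV|$ polynomials are popular.} Apply Claim~\ref{cl:poly} to
the popular polynomials and the state $s_t$, obtaining a set $X_t$. Partition the
messages $w\in A_{t-1}$ according to the set $\{o:u_{o,t}(w)\in X_t\}$. Keep the
largest of the at most $2^K$ parts, and let $O_t$ be its set of options. For each
$w$ in this part, at least a fraction $p/2$ of the popular $v$ satisfy
\begin{equation}\label{eq:forced}
\varphi\big(v(u_{o,t}(w))\big)=s_t\quad\text{for all }o\notin O_t .
\end{equation}
By averaging, some popular $v_t$ satisfies \eqref{eq:forced} for at least a
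fraction $p/2$ of the part. Let $A_t$ consist of those messages.

In both cases, let $B_t$ consist of the messages of $B_{t-1}$ that send $v_t$ at
time $t$. If $\nu$ times are sparse, then
\begin{equation}\label{eq:AB}
\begin{aligned}
\log|A_n|&\ge\log|\cM_1|-n(2kK+K+1),\\
\log|B_n|&\ge\log|\cM_2|-n(\log r+1+D_2)+\nu D/3 .
\end{aligned}
\end{equation}

\subsection{Putting it all together}

Some option $o$ is sent by the CF on at least a fraction $1/K$ of
$A_n\times B_n\times\cM_3\times\dots\times\cM_m$. For each $i$, we can therefore
fix the other $m-1$ messages within this product so that at least a fraction $1/K$
of the $i$th factor leads to $o$. Let $\cL_i$ be the set of these messages of
transmitter $i$. From \eqref{eq:size}, \eqref{eq:AB} and $n\ge k$ we get
\begin{equation}\label{eq:lower}
\begin{aligned}
\log|\cL_1|&\ge n\big(P(Z+x_1)-\Gamma\big)+nD,\\
\log|\cL_2|&\ge n\big(P(Z+x_2)-\Gamma\big)+\nu D/3,\\
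\log|\cL_i|&\ge n\big(P(Z+x_i)-\Gamma\big)\qquad(i>2).
\end{aligned}
\end{equation}
The code makes no errors, so the messages of $\cL_i$ produce distinct output
sequences. We count these sequences.

On every $\cL_i$ the guesses, modes and polynomials are fixed. On $\cL_1$, the
output at time $t$ is determined by the point $u$ and the delivered prefix of
$q_1$, and the length of that prefix is a function of $u$. On $\cL_i$ with $i\ge2$,
the points and all the lengths are fixed as well, and only the delivered prefix of
$q_i$ varies.

Call a time \emph{exceptional} if it is not sparse and $o\in O_t$. Let $\nu'$ be
the number of such times. At an exceptional time the point lies in $X_t$. Hence
\[
\log|\cL_1|\le n(D+N)-\nu'D/3,\qquad\log|\cL_2|\le nN .
\]
Since $PZ\ge\Gamma$, comparison with \eqref{eq:lower} gives $\nu,\nu'\le3nN/D$. By
the choice of $D$,
\[
N(\nu+\nu')\le n .
\]

At every time that is neither sparse nor exceptional, the state is $s_t$, by
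\eqref{eq:forced}. If the state were $s_t$ at all times, then by \eqref{eq:length}
at most $nP(Z+\pi_{o,i})$ payload bits of transmitter $i$ would be delivered. The
sparse and exceptional times add at most $N(\nu+\nu')\le n$ bits. Thus
\begin{align*}
\log|\cL_1|&\le n\big(P(Z+\pi_{o,1})+1\big)+nD,\\
\log|\cL_i|&\le n\big(P(Z+\pi_{o,i})+1\big)\qquad(i\ge2).
\end{align*}
Together with \eqref{eq:lower}, this yields
\[
x\le\pi_o+\frac{\Gamma+1}{P}\one=\pi_o+\e\one .
\]
As $x\ge0$ and $\e<1$, property (ii) of Claim~\ref{cl:states} is impossible. So (i)
holds, and $x\le y+3\e\one$ for some $y\in S_b$. The coordinatewise minimum of $x$
and $y$ belongs to $S_b$ and is within $3\e$ of $x$. This proves
Theorem~\ref{the:main}.

\subsection{Proof of Theorem~\ref{the:guests}}

In this proof $K=2^b$. The \emph{state sequence} of guest $i$ is the sequence of
bits $u_i\oplus v_i$.

\subsubsection{Fewer than $K$ guests}

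For $b=0$ the set $G$ is empty and the claim is trivial. Let $b\ge1$ and let $n$ be
a multiple of $K$. By repeating the words of the Hadamard code of length $K$, we
obtain $K$ words $\alpha_o\in\{0,1\}^n$ at pairwise Hamming distance $n/2$.

We use $2n+1$ time steps, scheduled as in \cite{LE16}. Each incumbent has a message
of $2dn$ bits. In the first $n$ steps it sends one half to the receiver and the
other half to the CF. In the last $n$ steps it sends the second half to the
receiver. The CF thus knows the state sequences of the last phase in advance.

Call an option $o$ \emph{bad} for a guest if $\alpha_o$ agrees with that guest's
state sequence in fewer than $n/4$ positions. Wherever two words differ, one of
them agrees with the state. So each guest has at most one bad option. Since
$|G|<K$, some option $o$ is bad for no guest in $G$, and the CF sends it at time
$n+1$. In the last phase transmitter~1 sends $\alpha_o$ in each of its $d$
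components.

Every guest in $G$ then has at least $n/4$ symbols, that is $2n$ bits, delivered in
one of at most $2^n$ patterns. Claim~\ref{cl:code} provides $2^n$ messages for each
of these guests. As $n\to\infty$, their rates tend to $1/2$ and the rates of the
incumbents tend to $d$.

\subsubsection{At least $K$ guests}

Suppose that a point of $\cC_b$ gives rate $d$ to both incumbents and rate $R_i$ to
guest $i$. Fix $\delta>0$, and take a long error-free code whose rates are within
$\delta$ of these. Assign distinct guests $i(o)\in G$ to the $K$ options.
Transmitter~1 has no message, so its input depends only on the option. Choose
$s\in(\{0,1\}^d)^n$ such that, for every $o$, component $i(o)$ of $s$ differs at
all times from component $i(o)$ of the input of transmitter~1 under option $o$.

Let $A,B\subseteq\{0,1\}^{dn}$ be the sets of MAC codewords of the incumbents. At
most $K$ messages of an incumbent share a codeword. Otherwise, with all other
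messages fixed, two of them would lead to the same option and the same output. So
$A$ and $B$ have density at least $2^{-2\delta n}$ when $n$ is large.

Any two subsets of $\{0,1\}^\ell$ of density at least $\mu$ contain points at
Hamming distance at most $\sqrt{2\ell\ln(1/\mu)}$. This standard fact follows from
the two tails of the bounded differences inequality \cite{McD89}, applied to the
distance from one of the sets. Using it for $A\oplus s$ and $B$, we find messages
of the incumbents whose state sequences differ from $s$ in at most
$2n\sqrt{d\delta}$ bits. Fix these two messages.

Some option $o$ is sent for at least a fraction $1/K$ of the guests' message
vectors. We can therefore fix the messages of all guests except $i(o)$ so that at
least a fraction $1/K$ of the messages of $i(o)$ lead to $o$. These messages must
produce distinct outputs. Under option $o$, at most $2n\sqrt{d\delta}$ symbols of
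guest $i(o)$ are delivered, at fixed times, and the rest of the output is fixed.
Hence
\[
n\Big(\min_{i\in G}R_i-\delta\Big)-b\le16\,n\sqrt{d\delta}.
\]
Letting $n\to\infty$ and then $\delta\to0$ gives $\min_{i\in G}R_i=0$. This proves
Theorem~\ref{the:guests}.

\section{Conclusions}

One added bit can destroy the convexity of a maximal-error capacity region.
Locally, and up to arbitrarily small error, all that survives is that time sharing
adds the numbers of bits used.

Theorem~\ref{the:main} does not describe entire regions. Its alphabets are large
and its windows lie far from the origin, and we do not know which further laws hold
at the scale of the whole region. Our converses also use the fact that only one
transmitter receives the bits. Whether the same shapes occur when the CF addresses
all transmitters, as in \cite{NLE19,KEL21}, is not settled here. We have not treated
the average-error criterion.

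\end{document}
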